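# LiftQ: An LMO Optimizer with the Optimal Low-Bit Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorems for SPARQ show that compressing the state of a linear-minimization-oracle (LMO) optimizer leaves an error floor. With $b$ bits of state per parameter and the best momentum, that floor has order $2^{-b/3}$. We reduce it to $O(4^{-b})$ for every norm and for both the constrained and unconstrained dynamics, while the decaying terms remain $O(n^{-1/2})$. Our method, LiftQ, stores a gradient estimate shifted by its own LMO direction, which makes the loss from rounding quadratic in the rounding error. We also prove a matching lower bound. On tall spectral blocks, every constrained optimizer that computes its direction from the current gradient and $b$ bits of state per parameter has a floor of order at least $4^{-b}$. For a general $m\times p$ spectral block with $m\ge p$, the optimal limiting floor has order $4^{-\kappa b}$, where $\kappa=2m/(2m-p-1)$.

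## 1 Introduction

Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) apply an LMO to an exponential moving average (EMA) of stochastic gradients. The EMA is as large as the model, and several recent methods store it in about four bits per parameter (Wu et al., 2026; Su et al., 2026; Zhan et al., 2026).

SPARQ (Anonymous, 2027) gives a convergence theory for such storage in an arbitrary norm. Its Theorems 4.8 and 4.10 have a floor of order $\sigma\sqrt\alpha+q/\alpha$. Here $\sigma$ is the noise level, $q$ is the reconstruction error, and $\alpha$ is the weight of the newest gradient. The bound of Tang et al. (2025) for quantized Muon contains the same conflict: a small $\alpha$ suppresses noise but amplifies storage error. These results leave open whether a floor is necessary and how it should depend on the memory budget. This paper answers the following question:

*How small can the error floor be when the state has $b$ bits per parameter?*

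**Contributions.** (1) We introduce LiftQ and prove a floor of $100\rho_2G\,4^{-b}$ for every norm, where $\rho_2$ is the Euclidean radius of the norm ball and $G^2$ bounds the second moment of the stochastic gradient. The bit budget holds at every step and includes all accumulators. (2) We show that the full-precision rate $n^{-1/4}$ is attainable with close to $\frac18\log_2n$ bits per parameter, where the SPARQ bounds need $\frac34\log_2n$. (3) We prove that the floor in (1) is optimal up to a universal constant for the constrained dynamics, and we determine the limiting exponent for every shape of spectral block.

## 2 Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $\|\cdot\|_2$ be the Euclidean (Frobenius) norm. Put

$$D=\{x:\|x\|\le\rho\},\qquad \rho_2=\max_{x\in D}\|x\|_2,\qquad \mathrm{lmo}(v)\in\arg\min_{s\in D}\langle v,s\rangle .$$

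Given directions $s^k\in D$, the two Scion dynamics are

$$x^{k+1}=\begin{cases}x^k+\gamma_ks^k,&\text{unconstrained},\\(1-\gamma_k)x^k+\gamma_ks^k,&\text{constrained, with }x^1\in D.\end{cases}\tag{1}$$

In the unconstrained case we measure stationarity by $\Gamma(x)=\rho\|\nabla f(x)\|_*$. In the constrained case we use the Frank–Wolfe gap $\Gamma(x)=\max_{u\in D}\langle\nabla f(x),x-u\rangle$. The output $\bar x^n$ is drawn uniformly from $x^1,\dots,x^n$.

**Definition 2.1.** A *$b$-bit optimizer* follows Eq. 1, with $x^1$ and $\gamma_k\in[0,1]$ fixed in advance. It keeps a state $S_k$ in a set of at most $2^{bd}$ elements and computes

$$(s^k,S_k)=F_k(S_{k-1},g_k,\omega),\qquad s^k\in D.$$

Here $g_k$ is one stochastic gradient at $x^k$, $\omega$ is an independent random seed, and the maps $F_k$ are arbitrary measurable maps.

As in the SPARQ analysis, arithmetic within a step is exact and only persistent state is counted. SPARQ is such an optimizer for every finite-bit compressor and every momentum schedule.

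### 2.1 Why a Quantized EMA Has a Large Floor

SPARQ uses $s^k=\mathrm{lmo}(B_k)$ with $B_k=\alpha g_k+(1-\alpha)(B_{k-1}+e_{k-1})$, where the storage error $e_k$ has conditional second moment at most $q^2$. In our notation, both of its theorems read

$$\mathbb E\,\Gamma(\bar x^n)\le O(n^{-1/2})+2\rho_2\left(\sigma\sqrt{\frac{\alpha}{2-\alpha}}+\frac{(1-\alpha)q}{\alpha}\right).\tag{2}$$

A code with $2^{bd}$ codewords that serves all buffers of Euclidean norm at most $G$ has $q\ge G2^{-b}$, by comparison of volumes. For $\sigma\asymp G$, the best $\alpha$ therefore leaves a floor of order $\rho_2G\,2^{-b/3}$ in Eq. 2.

A sharper analysis under the same assumptions cannot remove the term $q/\alpha$. Take $d=1$, exact gradients, $e_k=q$, and $f(x)=-cx$ on $D$ with $0<c<(1-\alpha)q/\alpha$. Then $B_k$ has a positive limit, and the constrained gap tends to $2\rho c$. We therefore change what is stored.

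## 3 LiftQ: Lifted Low-Bit LMO Optimizer

Let $\Pi_D$ be Euclidean projection onto $D$, and let $\mu=G/\rho_2$. A stored vector $M$ encodes a direction and a gradient estimate:

$$s(M)=\Pi_D(-M/\mu),\qquad B(M)=M+\mu s(M).\tag{3}$$

Lemma 4.2 shows that $s(M)$ is an exact LMO solution for $B(M)$. On a spectral block, $M=B-\mu s$ is the estimate $B$ with its nonzero singular values lifted by a common amount. Under SPARQ's routing, $\Pi_D$ clips the singular values of each matrix block and the length of each vector block.

The method has a precision $\theta\in(0,\frac12]$, a stepsize $\gamma\in(0,1]$, and integers $1\le J\le d$ and $1\le N\le\theta^{-2}$. Partition the coordinates into groups $I_1,\dots,I_J$ of size at most $\lceil d/J\rceil$. The groups need not respect the norm or the layers. Set

$$h=\frac{2\theta G}{\sqrt d},\qquad h'=\frac{h}{2\sqrt N},\qquad \tau=\frac{2G}{\theta^2}.$$

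Let $\mathrm{clip}_\tau$ be projection onto the Euclidean ball of radius $\tau$. Let $\mathrm{SR}_h$ round each coordinate to one of its two neighbors in $h\mathbb Z$, independently and without bias. Each coordinate error has size at most $h$ and variance at most $h^2/4$.

**Algorithm 1: LiftQ**

Set $M_0=0$. For each window $t=0,1,2,\dots$:

1. Draw $j_t$ uniformly from $\{1,\dots,J\}$. Set $I=I_{j_t}$ and $A=0\in\mathbb R^I$.
2. For $k=tN+1,\dots,(t+1)N$:
   - query $g_k$ at $x^k$ and set $A\leftarrow\mathrm{SR}_{h'}\big(A+\mathrm{clip}_\tau((g_k)_I)/N\big)$;
   - apply Eq. 1 with $\gamma_k=\gamma$ and $s^k=s(M_t)$.
3. Form $M'$ from $M_t$ by replacing its coordinates in $I$ with $\mathrm{SR}_h\big(A-\mu s(M_t)_I\big)$.
4. If $\|M'\|_2\le(2+2\theta)G$, set $M_{t+1}=M'$. Otherwise set $M_{t+1}=\mathrm{SR}_h(2GM'/\|M'\|_2)$.

The persistent state is $(M_t,A,j_t)$, and the direction is recomputed from $M_t$ at each step. The accumulator $A$ has a finer grid than $M_t$, but it covers only one group. It averages out gradient noise without repeatedly rounding the main state.

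## 4 Theoretical Analysis

We first show that the lifted representation has quadratic sensitivity and count its bits. We then prove convergence, and finally give the lower bound. All proofs are in Appendix B.

Let $\Omega=\mathbb R^d$ in the unconstrained case and $\Omega=D$ in the constrained case.

**Assumption 4.1.** *(i) We have $\Delta:=f(x^1)-\inf_\Omega f<\infty$, and for $x,y\in\Omega$,*

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad\|\nabla f(x)-\nabla f(y)\|_2\le L_2\|x-y\|_2 .$$

*(ii) The gradients are $g_k=g(x^k,\xi_k)$, with i.i.d. samples $\xi_k$ independent of $\omega$. For some $0<\sigma\le G$ and all $x\in\Omega$,*

$$\mathbb E\,g(x,\xi)=\nabla f(x),\qquad\mathbb E\|g(x,\xi)-\nabla f(x)\|_2^2\le\sigma^2,\qquad\mathbb E\|g(x,\xi)\|_2^2\le G^2 .$$

This is SPARQ's Assumption 4.1, stated for the usual i.i.d. oracle, together with the bound $G$. In the constrained case a finite $G$ exists because $D$ is compact. In the unconstrained case it replaces SPARQ's bounded-error assumption, which a finite codebook can satisfy only if the buffers are bounded. We make no assumption on reconstruction error.

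**Lemma 4.2 (Quadratic sensitivity).** *Let $s=s(M)$ and $B=B(M)$. Then $s\in\arg\min_{u\in D}\langle B,u\rangle$. For all $v\in\mathbb R^d$ and $u\in D$,*

$$\|M-(v-\mu u)\|_2^2\ \ge\ \|B-v\|_2^2+\mu^2\|s-u\|_2^2+2\mu\langle v,s-u\rangle.\tag{4}$$

In particular, if $M$ is within distance $q$ of $v-\mu\,\mathrm{lmo}(v)$, then $s(M)$ minimizes $\langle v,\cdot\rangle$ over $D$ to within $q^2/(2\mu)$. No rank or curvature condition is needed.

**Lemma 4.3 (State size).** *Algorithm 1 is a $b$-bit optimizer whenever*

$$b\ \ge\ \log_2\!\Big(4.14\big(\theta^{-1}+\tfrac32\big)\Big)+\frac{8\log_2\theta^{-1}+2\log_2J+7}{J}.\tag{5}$$

### 4.1 Convergence of LiftQ

Let $\mathcal H_t$ be the history at the start of window $t$, before $j_t$ is drawn. Write

$$s_t=s(M_t),\qquad B_t=B(M_t),\qquad v_t=\frac1N\sum_{k=tN+1}^{(t+1)N}\nabla f(x^k).$$

The direction is constant within a window. Hence all query points of window $t$, and also $v_t$, are $\mathcal H_t$-measurable.

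**Lemma 4.4 (One window).** *Suppose Assumption 4.1 holds. Let $u\in D$ be $\mathcal H_t$-measurable, and put $Z_t=v_t-\mu u$. Then*

$$\mathbb E\big[\|M_{t+1}-Z_t\|_2^2\mid\mathcal H_t\big]\le\|M_t-Z_t\|_2^2-\frac1J\Big(\|B_t-v_t\|_2^2+2\mu\langle v_t,s_t-u\rangle-\frac{\sigma^2}N-2\theta^2G^2\Big).$$

Define the suboptimality of the direction at step $k$ by

$$r_k=\langle\nabla f(x^k),s^k\rangle+\rho\|\nabla f(x^k)\|_*\in[0,2\rho_2G].$$

**Lemma 4.5 (Tracking).** *Under Assumption 4.1, the average of $\mathbb E\,r_k$ over any $T$ consecutive windows is at most*

$$\rho_2G\Big(\frac{13J}T+\frac{\sigma^2}{2G^2N}+\theta^2\Big)+2L\rho^2\gamma(NT+2NJ-1)+\frac{2\rho_2^3(L_2\gamma NJ)^2}{G}.$$

**Theorem 4.6 (Convergence of LiftQ).** *Suppose Assumption 4.1 holds. For either dynamics and all positive integers $n$ and $T$,*

$$\begin{aligned}\mathbb E\,\Gamma(\bar x^n)\le{}&\frac{\Delta}{\gamma n}+2L\rho^2\gamma N(T+2J)+\frac{2\rho_2^3(L_2\gamma NJ)^2}{G}\\&+\rho_2G\left(\frac{13J}T+\frac{2NT}n+\frac{\sigma^2}{2G^2N}+\theta^2\right).\end{aligned}\tag{6}$$

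The integer $T$ appears only in the analysis. The storage term $\theta^2$ is quadratic in the rounding error and does not grow with the averaging length.

**Corollary 4.7 (Floor at $b$ bits).** *Let $b\ge4$ be an integer and let $d\ge64b$. With $\theta=2^{3-b}$, $J=64b$, $N=\theta^{-2}$ and $\gamma=n^{-1/2}$, LiftQ is a $b$-bit optimizer. Under Assumption 4.1, for every norm and either dynamics,*

$$\boxed{\ \mathbb E\,\Gamma(\bar x^n)\le O(n^{-1/2})+100\,\rho_2G\,4^{-b}\ }\tag{7}$$

*The constant in the decaying term depends on $b$ and the problem constants, and is explicit in Eq. 6.*

The floor in Eq. 7 replaces both nonvanishing terms of Eq. 2, including the noise term.

**Corollary 4.8 (Complexity).** *Suppose Assumption 4.1 holds with $L>0$, and fix $J\le d$. Let $\varepsilon>0$ be small enough that $\theta=\sqrt{\varepsilon/(\rho_2G)}$ satisfies $\theta\le\frac12$ and $\theta^3L_2\rho_2^2\le L\rho^2$. For suitable $N$ and $\gamma$, LiftQ uses at most*

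$$\Big(\frac12+\frac4J\Big)\log_2\frac{\rho_2G}{\varepsilon}+10$$

*bits per parameter, and $\mathbb E\,\Gamma(\bar x^n)\le23\varepsilon$ whenever*

$$n\ge\frac\Delta\varepsilon+J\left(\frac{\rho_2^2\sigma^2}{\varepsilon^2}+\frac{2\rho_2G}\varepsilon\right)\left(\frac{\Delta L\rho^2}{\varepsilon^2}+\frac{\rho_2G}\varepsilon\right).$$

The leading term is $J\Delta L\rho^2\rho_2^2\sigma^2/\varepsilon^4$, which does not involve $L_2$. For fixed $J$, it matches the leading term in the full-precision bound of Kovalev (2025) up to a constant.

### 4.2 Optimality of the Error Floor

Consider one spectral block,

$$D=\{x\in\mathbb R^{m\times p}:\|x\|_{\rm op}\le\rho\},\qquad m\ge\max\{p,2\}.$$

Here $d=mp$ and $\rho_2=\rho\sqrt p$. The case $p=1$ is the RMS geometry, up to scale. Define

$$d_0=mp-\frac{p(p+1)}2,\qquad\kappa=\frac d{d_0}=\frac{2m}{2m-p-1}\in(1,4].$$

**Theorem 4.9 (Lower bound).** *For every constrained $b$-bit optimizer on this block, every $n$ and every $\sigma>0$, there is a linear objective with Gaussian noise that satisfies Assumption 4.1 with $G=\sqrt2\sigma$ and for which*

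$$\mathbb E\,\Gamma(\bar x^n)\ge\frac{\rho_2\sigma}{2e\kappa2^\kappa}\,4^{-\kappa b}.\tag{8}$$

*If $b\ge4$ and $m\ge b(p+1)$, the right side is at least $\frac1{100}\rho_2G\,4^{-b}$.*

Thus no compressor, momentum schedule or predetermined stepsize schedule removes the floor from SPARQ's constrained theorem. As a guarantee valid for all norms, Eq. 7 has the optimal floor up to a universal constant. The exponent in Eq. 8 is also exact for blocks that are not tall.

**Proposition 4.10 (Exact exponent).** *There is a universal constant $C$ with the following property. Fix the block, $L$, $G$ and $b\le d$. For every sufficiently large $n$, some constrained $b$-bit optimizer satisfies*

$$\mathbb E\,\Gamma(\bar x^n)\le C\rho_2G\,4^{-\kappa b}$$

*on all problems obeying Assumption 4.1 with these constants.*

This last optimizer searches a net and needs a horizon exponential in $d$. Its purpose is to identify the limiting floor.

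## 5 Optimizer-State Memory

Table 1 compares the guarantees for $\sigma\asymp G$. The entries come from the bounds above; we report no experiments.

**Table 1.** Floors up to universal factors, and bit counts up to terms independent of $n$.

| Result | Setting | Floor divided by $\rho_2G$ | Bits per parameter for rate $n^{-1/4}$ |
|---|---|---|---|
| SPARQ bound, best $\alpha$ | any norm, both dynamics | $2^{-b/3}$ | $\frac34\log_2n$ |
| LiftQ | any norm, both dynamics | $2^{-2b}$ | $(\frac18+\frac1J)\log_2n$ |
| Lower bound | spectral block, constrained | $2^{-2\kappa b}$ | $\frac1{8\kappa}\log_2n$ |

The last two rows meet as $J$ and $m/p$ grow. To leading order, LiftQ reaches a given floor with one sixth of the bits that Eq. 2 requires.

## 6 Conclusion

Lifting the stored gradient estimate lowers the error floor from $2^{-b/3}$ to $4^{-b}$ in every norm, and no better general bound holds for the constrained dynamics.

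The optimality statement concerns $\sigma\asymp G$ and the model of Definition 2.1. It does not cover the unconstrained dynamics, data-dependent stepsizes, or directions computed from the weights themselves. LiftQ also needs Euclidean projection onto $D$, and our bit count indexes lattice points without optimizing the cost of encoding. It remains open whether the sharper exponent for square blocks is attainable at the full-precision rate.

## A Related Work

**Low-bit LMO optimizers.** SPARQ and Tang et al. (2025) give the closest convergence results, and both are linear in the storage error. Zhan et al. (2026) compute how an EMA amplifies rounding bias and variance, and use dithering to remove the bias. Wu et al. (2026) and Su et al. (2026) design representations that protect singular subspaces. We know of no earlier matching bounds on the floor as a function of the bit budget. At full precision, Buzaglo and Kornowski (2026) give a tight stochastic lower bound for the Frank–Wolfe gap.

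**Normal maps and block updates.** Eq. 3 is the parametrization of Minty (1962), applied to the normal cone of $D$. It underlies the normal map of Robinson (1992) and the stochastic method of Qiu et al. (2023). Without rounding, clipping or groups, the sequence $s_t$ is projected stochastic gradient descent on the direction. The quadratic effect in Lemma 4.2 is the one behind the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975).

Random block updates of nonexpansive maps are analyzed by Combettes and Pesquet (2015). BAdam (Luo et al., 2024) saves memory by keeping state for one block at a time, and SPECTRA (2026) uses spectrally clipped updates. We claim none of these ingredients as new. Our contribution is the finite-state method built from them, its tracking analysis, and the matching lower bound.

**Finite memory.** Error floors for finite-state learners go back to Hellman and Cover (1970). Woodworth and Srebro (2019) and Gong et al. (2025) relate memory to packing or covering numbers in convex optimization and online learning. Our lower bound uses the standard mutual-information method for Bayes risk; see Xu and Raginsky (2017).

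## B Complete Theoretical Analysis

We use the following bounds throughout. Jensen's inequality gives $\|\nabla f\|_2\le G$ on $\Omega$. For $u\in D$ we have $\mu\|u\|_2\le G$. Under either dynamics with stepsize $\gamma$,

$$\|x^{k+1}-x^k\|\le2\rho\gamma,\qquad\|x^{k+1}-x^k\|_2\le2\rho_2\gamma.\tag{9}$$

### B.1 Proof of Lemma 4.2

The optimality condition for the projection is $\langle-M/\mu-s,u-s\rangle\le0$ for all $u\in D$. Equivalently, $\langle B,s-u\rangle\le0$, which is the first claim.

Since $M-(v-\mu u)=(B-v)-\mu(s-u)$, its squared norm equals

$$\|B-v\|_2^2+\mu^2\|s-u\|_2^2+2\mu\langle v,s-u\rangle-2\mu\langle B,s-u\rangle .$$

Dropping the nonnegative quantity $-2\mu\langle B,s-u\rangle$ gives Eq. 4. ∎

### B.2 Proof of Lemma 4.3

Consider the points of a lattice $a\mathbb Z^\ell$ in the Euclidean ball of radius $R$. The cubes of side $a$ centered at these points have disjoint interiors and lie in the ball of radius $R+a\sqrt\ell/2$. The unit ball has volume at most $(2\pi e/\ell)^{\ell/2}$, and $\sqrt{2\pi e}<4.14$. The number of points is therefore at most

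$$\Big(4.14\Big(\frac R{a\sqrt\ell}+\frac12\Big)\Big)^\ell.\tag{10}$$

Because $h\sqrt d=2\theta G$, step 4 ensures that $M_t\in h\mathbb Z^d$ and $\|M_t\|_2\le(2+2\theta)G$. By Eq. 10, $M_t$ takes at most $(4.14(\theta^{-1}+\frac32))^d$ values.

Pad $A$ with zeros to dimension $d'=\lceil d/J\rceil$. At all times, $A\in h'\mathbb Z^{d'}$ and $\|A\|_2\le\tau+Nh'\sqrt{d'}$. Using $N\le\theta^{-2}$ and $\theta\le\frac12$,

$$\frac\tau{h'\sqrt{d'}}=2\theta^{-3}\sqrt{Nd/d'}\le2\sqrt J\,\theta^{-4},\qquad N+\tfrac12\le0.3\,\theta^{-4}.$$

Hence $A$ takes at most $(10\sqrt J\theta^{-4})^{d'}$ values. The index $j_t$ takes $J$ values.

Take logarithms of these three counts and divide their sum by $d$. The bounds $d'\le2d/J$, $1/d\le1/J$ and $2\log_210<7$ give Eq. 5. ∎

### B.3 Proof of Lemma 4.4

Condition on $\mathcal H_t$. The query points of the window are then fixed, and its $N$ gradients are independent of one another and of $j_t$.

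For the analysis only, run the accumulation and the rounding of step 3 on every group, using the same gradients and independent rounding variables. Concatenate the results into $\widehat M\in\mathbb R^d$. Then $\widehat M$ is independent of $j_t$, and we may take $M'$ to equal $\widehat M$ on $I_{j_t}$ and $M_t$ elsewhere. Therefore

$$\mathbb E\|M'-Z_t\|_2^2=\Big(1-\frac1J\Big)\|M_t-Z_t\|_2^2+\frac1J\,\mathbb E\|\widehat M-Z_t\|_2^2.\tag{11}$$

**Bias.** Let $\psi$ apply $\mathrm{clip}_\tau$ to each group. The inequality $(a-\tau)_+\le a^2/(4\tau)$ gives

$$\|\psi(g)-g\|_2\le\sum_j(\|g_{I_j}\|_2-\tau)_+\le\frac{\|g\|_2^2}{4\tau}.$$

Rounding is unbiased, so $\mathbb E\widehat M=v_t-\mu s_t+\beta$ with $\|\beta\|_2\le G^2/(4\tau)=\theta^2G/8$.

**Variance.** The map $\psi$ is 1-Lipschitz. Each $\psi(g_k)$ therefore has variance at most $\mathbb E\|\psi(g_k)-\psi(\nabla f(x^k))\|_2^2\le\sigma^2$. Given the gradients, the successive rounding errors are martingale differences. Hence

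$$\mathbb E\|\widehat M-\mathbb E\widehat M\|_2^2\le\frac{\sigma^2}N+\frac{Ndh'^2}4+\frac{dh^2}4=\frac{\sigma^2}N+\frac54\theta^2G^2 .$$

Now $\mathbb E\widehat M-Z_t=-\mu(s_t-u)+\beta$ and $\mu\|s_t-u\|_2\le2G$. It follows that

$$\begin{aligned}\mathbb E\|\widehat M-Z_t\|_2^2&\le\mu^2\|s_t-u\|_2^2+\frac{\theta^2G^2}2+\frac{\theta^4G^2}{64}+\frac{\sigma^2}N+\frac54\theta^2G^2\\&\le\mu^2\|s_t-u\|_2^2+\frac{\sigma^2}N+2\theta^2G^2 .\end{aligned}$$

Bound $\mu^2\|s_t-u\|_2^2$ by Eq. 4 and substitute into Eq. 11. This proves the lemma with $M'$ in place of $M_{t+1}$.

**Step 4.** Suppose $\|M'\|_2>(2+2\theta)G$, and let $P$ be the projection of $M'$ onto the Euclidean ball of radius $2G$. That ball contains $Z_t$, so

$$\|P-Z_t\|_2^2\le\|M'-Z_t\|_2^2-\|M'-P\|_2^2\le\|M'-Z_t\|_2^2-4\theta^2G^2 .$$

Rounding $P$ adds at most $dh^2/4=\theta^2G^2$ in expectation. Thus step 4 does not increase the expected squared distance to $Z_t$. ∎

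### B.4 Proof of Lemma 4.5

Let the windows be $t_0,\dots,t_0+T-1$. Put $k_0=t_0N+1$ and $u=\mathrm{lmo}(\nabla f(x^{k_0}))$, which is $\mathcal H_{t_0}$-measurable. For $t\ge t_0$ define

$$Z_t=v_t-\mu u,\qquad V_t=\|M_t-Z_t\|_2^2-\frac1J\|B_t-v_t\|_2^2 .$$

We continue the algorithm past the horizon if needed to define these quantities.

Since $\|M_t\|_2\le3G$ and $\|Z_t\|_2\le2G$, we have $V_t\le25G^2$. By Eq. 4,

$$V_t\ge\mu^2\|s_t-u\|_2^2+2\mu\langle v_t,s_t-u\rangle\ge-\|v_t\|_2^2\ge-G^2 .$$

Let $\delta_t=v_{t+1}-v_t$. It is an average of differences of gradients $N$ steps apart, so Eq. 9 gives

$$\|\delta_t\|_*\le2L\rho\gamma N,\qquad\|\delta_t\|_2\le2L_2\rho_2\gamma N .$$

Write $a=B_{t+1}-v_{t+1}$, so that $M_{t+1}-Z_{t+1}=a-\mu(s_{t+1}-u)$. On every sample path,

$$\begin{aligned}\|M_{t+1}-Z_t\|_2^2&=\|M_{t+1}-Z_{t+1}\|_2^2+2\langle a,\delta_t\rangle-2\mu\langle s_{t+1}-u,\delta_t\rangle+\|\delta_t\|_2^2\\&\ge V_{t+1}-J\|\delta_t\|_2^2-4\mu\rho\|\delta_t\|_* .\end{aligned}$$

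Here we used $2\langle a,\delta_t\rangle\ge-\|a\|_2^2/J-J\|\delta_t\|_2^2$ and $\|s_{t+1}-u\|\le2\rho$. Combining this with Lemma 4.4 yields

$$\frac{2\mu}J\,\mathbb E\langle v_t,s_t-u\rangle\le\mathbb E[V_t-V_{t+1}]+\frac{\sigma^2/N+2\theta^2G^2}J+4J(L_2\rho_2\gamma N)^2+8\mu L\rho^2\gamma N .$$

Over the $T$ windows, the potential terms sum to at most $26G^2$. Multiplying the sum by $J/(2\mu T)$ and using $\mu=G/\rho_2$ gives

$$\frac1T\sum_t\mathbb E\langle v_t,s_t-u\rangle\le\rho_2G\Big(\frac{13J}T+\frac{\sigma^2}{2G^2N}+\theta^2\Big)+\frac{2\rho_2^3(L_2\gamma NJ)^2}G+4L\rho^2\gamma NJ.\tag{12}$$

The function $v\mapsto\langle v,u\rangle+\rho\|v\|_*$ is $2\rho$-Lipschitz in the dual norm and vanishes at $\nabla f(x^{k_0})$. By Eq. 9,

$$r_k\le\langle\nabla f(x^k),s^k-u\rangle+4L\rho^2\gamma(k-k_0).$$

Take expectations and average over the $NT$ steps. The first term becomes the left side of Eq. 12, and the second becomes $2L\rho^2\gamma(NT-1)$. ∎

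### B.5 Proof of Theorem 4.6

Under either dynamics, the definitions give

$$\langle\nabla f(x^k),x^{k+1}-x^k\rangle=\gamma\big(r_k-\Gamma(x^k)\big).$$

By $L$-smoothness and Eq. 9,

$$f(x^{k+1})\le f(x^k)+\gamma\big(r_k-\Gamma(x^k)\big)+2L\rho^2\gamma^2.$$

Summing shows that, for any choice of directions in $D$,

$$\mathbb E\,\Gamma(\bar x^n)\le\frac\Delta{\gamma n}+2L\rho^2\gamma+\frac1n\sum_{k=1}^n\mathbb E\,r_k.\tag{13}$$

Split the steps into consecutive runs of $T$ windows and a remainder of fewer than $NT$ steps. Apply Lemma 4.5 to each complete run, and use $r_k\le2\rho_2G$ on the remainder. This gives Eq. 6. ∎

### B.6 Proof of Corollary 4.7

For $b\ge4$ we have $4.14(2^{b-3}+\frac32)\le0.906\cdot2^b$. The first term of Eq. 5 is thus at most $b-0.142$. Since $2\log_2b\le b$, the second term is

$$\frac{8b-5+2\log_2b}{64b}\le\frac9{64}<0.142 .$$

So $b$ bits per parameter suffice.

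In Eq. 6 take $T=208J\theta^{-2}$. Since $\sigma\le G$, the terms independent of $n$ sum to at most

$$\rho_2G\theta^2\Big(\frac1{16}+\frac12+1\Big)=100\rho_2G\,4^{-b}.$$

All other terms are $O(n^{-1/2})$. ∎

### B.7 Proof of Corollary 4.8

The right side of Eq. 5 is at most $(1+8/J)\log_2\theta^{-1}+10$, which is the stated bit count. Choose

$$N=\Big\lceil\frac{\sigma^2}{2G^2\theta^2}\Big\rceil,\qquad T=\lceil J\theta^{-2}\rceil,\qquad\gamma=\min\Big\{1,\frac\varepsilon{L\rho^2NT}\Big\}.$$

Then $N\le\theta^{-2}$, $J/T\le\theta^2\le\frac14$, and

$$NT\le J\Big(\frac{\rho_2^2\sigma^2}{\varepsilon^2}+\frac{2\rho_2G}{\varepsilon}\Big).$$

Also $\gamma NJ\le\varepsilon\theta^2/(L\rho^2)$, so the third term of Eq. 6 is at most

$$2\varepsilon\left(\frac{\theta^3L_2\rho_2^2}{L\rho^2}\right)^2\le2\varepsilon .$$

For the stated $n$, the seven terms of Eq. 6 are bounded in order by $\varepsilon,3\varepsilon,2\varepsilon,13\varepsilon,2\varepsilon,\varepsilon,\varepsilon$. Their sum is $23\varepsilon$. ∎

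### B.8 Proof of Theorem 4.9

Let $\mathcal S=\{\Theta\in\mathbb R^{m\times p}:\Theta^\top\Theta=I_p\}$, and draw $\Theta$ uniformly from $\mathcal S$. With $a=\sigma/\sqrt p$, set

$$f(x)=-a\langle\Theta,x\rangle,\qquad g_k=-a(\Theta+\xi_k),$$

where the $\xi_k$ have independent $\mathcal N(0,1/m)$ entries. For each $\Theta$, the gradient has variance $\sigma^2$ and second moment $2\sigma^2$.

The gap $\Gamma(x)=a(\rho p-\langle\Theta,x\rangle)$ is affine in $x$. If $\|y\|_{\rm op}\le1$, then $\|y\|_2^2\le p$, and hence

$$\Gamma(\rho y)\ge\frac{a\rho}2\|\Theta-y\|_2^2.\tag{14}$$

**Step 1: information in one direction.** Fix $k$ and let $y=s^k/\rho$. We measure mutual information in nats. The Gaussian channel bound gives

$$I(\Theta;g_k)\le\frac d2\ln\Big(1+\frac{\mathbb E\|\Theta\|_2^2}{\mathbb E\|\xi_k\|_2^2}\Big)=\frac d2\ln2 .$$

The seed is independent of $(\Theta,g_k)$, and $S_{k-1}$ has entropy at most $bd\ln2$. Data processing and the chain rule give

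$$I(\Theta;y)\le I(\Theta;g_k,\omega)+I(\Theta;S_{k-1}\mid g_k,\omega)\le\big(b+\tfrac12\big)d\ln2.\tag{15}$$

**Step 2: an exponential moment.** We claim that, for every fixed $z\in\mathbb R^{m\times p}$ and $\lambda>0$,

$$\mathbb E\,e^{-\lambda\|\Theta-z\|_2^2}\le(1+2\lambda/m)^{-d_0/2}.\tag{16}$$

Let $X$ have independent $\mathcal N(0,1/m)$ entries, and realize $\Theta$ through the polar decomposition $X=\Theta H$, where $H=(X^\top X)^{1/2}$. Left orthogonal invariance shows that $\Theta$ is uniform on $\mathcal S$ and independent of $H$. Since $\mathbb EH^2=I_p$,

$$\mathbb E\big[\|X-zH\|_2^2\mid\Theta\big]=\|\Theta-z\|_2^2 .$$

By conditional Jensen, the left side of Eq. 16 is at most $\mathbb E\,e^{-\lambda\|X-zH\|_2^2}$.

The matrix $zH$ lies in the fixed subspace $\{zK:K=K^\top\}$, which has codimension at least $d_0$. Projecting onto a $d_0$-dimensional subspace orthogonal to it gives $\|X-zH\|_2^2\ge Q/m$, where $Q$ is chi-squared with $d_0$ degrees of freedom. The Laplace transform of $Q$ gives Eq. 16.

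**Step 3: distortion.** The Donsker–Varadhan inequality states that, for bounded measurable $\varphi$,

$$I(\Theta;y)\ge\mathbb E\,\varphi(\Theta,y)-\ln\mathbb E\,e^{\varphi(\Theta',y)},$$

where $\Theta'$ is a copy of $\Theta$ independent of $y$. Take $\varphi=-\lambda\|\Theta-y\|_2^2$. Eqs. 15 and 16 give

$$\lambda\,\mathbb E\|\Theta-y\|_2^2\ge\frac{d_0}2\ln\frac{2\lambda}m-\big(b+\tfrac12\big)d\ln2 .$$

For $\lambda=\frac{em}2\,2^{(2b+1)\kappa}$, the right side equals $d_0/2$. Therefore

$$\mathbb E\|\Theta-y\|_2^2\ge\frac p{e\kappa}\,2^{-(2b+1)\kappa}.$$

By Eq. 14 and $a\rho p=\rho_2\sigma$, the quantity $\mathbb E\,\Gamma(s^k)$ is at least the right side of Eq. 8. The same bound holds for $\mathbb E\,\Gamma(x^1)$, because $x^1$ carries no information about $\Theta$.

**Step 4: the iterates.** Each $x^k$ is a convex combination of $x^1,s^1,\dots,s^{k-1}$ with deterministic weights. Since $\Gamma$ is affine, Eq. 8 holds on average over $\Theta$, and hence for some $\Theta$.

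Finally, if $b\ge4$ and $m\ge b(p+1)$, then $\kappa\le1+1/b\le\frac54$. Thus $4^{-\kappa b}\ge4^{-b}/4$ and $2e\kappa2^\kappa<17$. The last claim follows from $\sigma=G/\sqrt2$ and $68\sqrt2<100$. ∎

### B.9 Proof of Proposition 4.10

We use Lemma 4.1 of Hinrichs et al. (2017): for $0<\theta<1$, the set $\mathcal S$ can be covered by $(c/\theta)^{d_0}$ operator-norm balls of radius $\theta$, where $c$ is universal. After doubling $c$, we may take the centers in $\mathcal S$. Let $\theta=2^{-\ell}$ for an integer $\ell\ge1$, and let $\mathcal V\subset D$ consist of the centers multiplied by $\rho$.

**Accuracy of the net.** Let $\|v\|_2\le G$, and write $v=-\Theta H$ with $\Theta\in\mathcal S$ and $H\succeq0$. If $z\in\mathcal S$ is a center with $\|z-\Theta\|_{\rm op}\le\theta$, then

$$\langle v,\rho z\rangle+\rho\|v\|_*=\frac\rho2\operatorname{tr}\big(H(\Theta-z)^\top(\Theta-z)\big)\le\frac{\theta^2\rho_2G}2.\tag{17}$$

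**The optimizer.** Use $\gamma=n^{-1/2}$ and windows of length

$$N=\big\lceil2\theta^{-8}\ln(2|\mathcal V|/\theta^2)\big\rceil .$$

The state holds an incumbent $s\in\mathcal V$, which is used as the direction, and one running sum, reset in each window. The window number determines a challenger $w$ by cycling through $\mathcal V$.

At step $i$, compute $Y_i=\langle g_i,s-w\rangle/(2\rho_2G)$. Clip it to $[-\theta^{-2},\theta^{-2}]$, round it to the nearest multiple of $\theta^2$, and add it to the sum. At the end of the window, replace $s$ by $w$ if the window average exceeds $3\theta^2$.

**Its error.** The conditional second moment of $Y_i$ is at most $1$. Clipping and rounding therefore change its conditional mean by at most $\theta^2/4+\theta^2/2\le\theta^2$.

By the Azuma–Hoeffding inequality, a window average differs from the average of its conditional means by more than $\theta^2$ with probability at most

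$$2e^{-N\theta^8/2}\le\theta^2/|\mathcal V|.$$

Fix a step $k>N|\mathcal V|$, and consider the $|\mathcal V|$ windows immediately preceding its window. For any step $i$ in them, Eq. 9 gives

$$|\langle\nabla f(x^i)-\nabla f(x^k),s-w\rangle|\le4L\rho^2\gamma N(|\mathcal V|+1).$$

For large $n$ this is at most $2\rho_2G\theta^2$. So, with probability at least $1-\theta^2$, each of these window averages is within $3\theta^2$ of its target $\langle\nabla f(x^k),s-w\rangle/(2\rho_2G)$.

On this event, every replacement decreases $\langle\nabla f(x^k),s\rangle$. A rejected challenger is better than the incumbent by at most $12\theta^2\rho_2G$. Every element of $\mathcal V$ is a challenger once, so Eq. 17 gives $r_k\le12.5\,\theta^2\rho_2G$.

Off this event, $r_k\le2\rho_2G$. Hence $\mathbb E\,r_k\le15\theta^2\rho_2G$. Since $\Delta\le2\rho_2G$ on $D$, Eq. 13 yields

$$\mathbb E\,\Gamma(\bar x^n)\le16\theta^2\rho_2G$$

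for all large $n$, uniformly over the problem class.

**Its memory.** There are at most $|\mathcal V|(2N\theta^{-4}+1)$ states. This requires at most $(d_0+13)\ell+C_1d$ bits, for a universal constant $C_1$.

Take $\ell=\lfloor\kappa b\rfloor-C_2$, where $C_2=\lceil4(C_1+52)\rceil$. Using $b\le d$, $\kappa\le4$ and $d_0\ge d/4$, the number of bits is at most

$$bd+52d-\frac{C_2d}4+C_1d\le bd .$$

Moreover, $\theta^2\le4^{C_2+1}4^{-\kappa b}$, which proves the claim when $\ell\ge1$. If $\ell<1$, then $\kappa b<C_2+1$, and the trivial bound $\Gamma\le2\rho_2G$ suffices. ∎
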